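\documentclass[11pt]{article}
\usepackage{fullpage,natbib,amsmath,amsthm,amssymb}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sob}{\mathcal{W}^{m,2}([0,1])}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}

\title{Sharp asymptotics for M-type smoothing splines over the whole range of the smoothing parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
M-type smoothing splines of order $2m$ with non-smooth convex losses are known to attain the least-squares rate when the score has finite variance and the smoothing parameter $\lambda$ decays slowly enough. We determine exactly how slowly it must decay. We prove an error bound that holds for arbitrary convex losses, requires only $q>1$ moments of the score, and is uniform in $\lambda$ down to the resolution of the design. Besides bias and variance, the bound contains a third term, which cannot be improved. For scores with finite variance, the least-squares rate is guaranteed if and only if $n\lambda^{1/m}$ stays away from zero. It is guaranteed under the classical least-squares conditions on $\lambda$ if and only if $q\ge 4m+1$. We also find the critical number of moments for every growth rate of the score up to linear. The upper bound extends to derivatives, random designs, data-driven smoothing parameters and auxiliary scale estimates.
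\end{abstract}

\section{Introduction}

Suppose that responses are recorded at points $0\le t_1\le\dots\le t_n\le1$ according to
\begin{equation*}
Y_i=f_o(t_i)+\epsilon_i,\quad (i=1,\ldots,n),
\end{equation*}
where the errors are independent and $f_o$ belongs to the Sobolev space $\Sob$, $m\ge1$. Given a convex loss $\rho$ and $\lambda>0$, an M-type smoothing spline \citep{Huber} is any minimizer $\widehat f_\lambda$ over $\Sob$ of
\begin{equation}\label{eq:obj}
\frac1n\sum_{i=1}^n\rho(Y_i-f(t_i))+\lambda\int_0^1|f^{(m)}(t)|^2dt .
\end{equation}
As in \citet{EL}, we measure the error by $\|f\|_{m,\lambda}^2=\|f\|_2^2+\lambda\|f^{(m)}\|_2^2$. For the square loss, a regular design and centred errors of finite variance, it is classical that
\begin{equation}\label{eq:LS}
\|\widehat f_\lambda-f_o\|_{m,\lambda}^2=O_P\left(\lambda+(n\lambda^{1/2m})^{-1}\right)
\end{equation}
whenever $\lambda\to0$ and $n\lambda^{1/2m}\to\infty$. We call these two limits the least-squares conditions.

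For other losses, the theory began with the linearizations of \citet{Cox} and \citet{Oh}, which need a smooth score $\psi=\rho'$, and with the treatment of Lipschitz losses by \citet{vdG}. The closest work to ours is \citet{K20}. Theorem 2 of that paper proves \eqref{eq:LS} for non-smooth convex losses whose score has finite variance and satisfies two continuity conditions, provided that $\lambda\to0$ and
\begin{equation}\label{eq:old}
n\lambda^{3/2m-1/4m^2}\to\infty .
\end{equation}
\citet{K22} treats thin-plate splines with Lipschitz losses and a random $\lambda$ of the optimal order. \citet{K26} obtains bias-variance bounds in general reproducing kernel Hilbert spaces. That paper removes one of the continuity conditions, while retaining finite variance and bounded local increments of the score. For penalized splines with concave criteria, the conditions of \citet[Theorem 3.2]{HS} imply $n\lambda^{1/m}\to\infty$ in the many-knot regime that corresponds to smoothing splines. Heavy-tailed errors under the square loss are studied by \citet{HW}, who find moment thresholds for estimators over classes of given entropy, and by \citet{Mol} for kernel ridge regression.

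It is natural to suspect that restrictions such as \eqref{eq:old} are by-products of the proofs and that the least-squares conditions always suffice. We show that \eqref{eq:old} can be weakened, but that the suspicion is false. Suppose that the score has $q\ge2$ moments and nothing is assumed about its growth. Under the least-squares conditions, \eqref{eq:LS} is then guaranteed precisely when
\begin{equation*}
\liminf_{n\to\infty}\ n^{1-\kappa}\lambda^{1/2m}>0,\qquad \kappa=\frac{(4m+1-q)_+}{q(4m-1)} .
\end{equation*}
For cubic splines, \eqref{eq:old} reads $\lambda\gg n^{-16/11}$. The exact requirement is $\lambda\gtrsim n^{-2}$ with two moments and $\lambda\gtrsim n^{-20/7}$ with three. Nine moments are needed to cover the whole least-squares range $\lambda\gg n^{-4}$.

These facts follow from a single error bound and matching examples. The bound needs no continuity conditions, allows the score to have infinite variance, and holds for all minimizers and all $\lambda$ at once. Its proof does not linearize the estimator. It rests on a deterministic inequality, valid even when $\widehat f_\lambda$ is far from $f_o$ in the supremum norm.

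\section{Main results: rates of convergence and their sharpness}

Throughout, $h=\lambda^{1/2m}$ is the equivalent bandwidth and $N=nh$ is the effective number of observations per bandwidth. The length of an interval $I$ is $|I|$, and $\#I$ is the number of design points in it. Our conditions are the following, with constants that do not depend on $i$ or $n$.

\begin{itemize}
\item[(C1)] The loss $\rho:\mathbb R\to\mathbb R$ is convex, $\psi$ is a subgradient of $\rho$, and $a\in[0,1]$ satisfies
$$\liminf_{|x|\to\infty}\ \sign(x)\psi(x)/|x|^a>0.$$
\item[(C2)] The errors are independent and $\E|\psi(\epsilon_i\pm\delta)|^q\le\tau^q$ for some $q>1$ and $\delta,\tau>0$.
\item[(C3)] For some $\xi>0$, we have $t\,\E\psi(\epsilon_i+t)\ge\xi t^2$ whenever $|t|\le\delta$.
\item[(C4)] There are $D\ge1$ and a sequence $\ell_n\ge1/n$, $\ell_n\to0$, such that $n|I|/D\le\#I\le Dn|I|$ for every interval $I\subset[0,1]$ with $|I|\ge\ell_n$.
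\end{itemize}

By (C3) the monotone function $\psi$ takes both signs, so $a=0$ is always admissible. Thus (C1) asks only for convexity, and a positive $a$ is optional information that improves the bound.

For comparison, \citet{K20} works with identically distributed errors and assumes: (A1) convexity; (A2) that $|\psi(x+y)-\psi(x)|$ is bounded uniformly over $x\in\mathbb R$ and small $y$; (A3) that $\E|\psi(\epsilon_1+t)-\psi(\epsilon_1)|^2=O(|t|)$; (A4) that $\E\psi(\epsilon_1)^2<\infty$, $\E\psi(\epsilon_1)=0$ and $t\mapsto\E\psi(\epsilon_1+t)$ has a positive derivative at zero; and (A5) that $|n^{-1}\sum_if(t_i)-\int f|\le Cn^{-1}\int|f'|$ for all absolutely continuous $f$. Conditions (A1), (A2) and (A4) imply (C1)--(C3) with $a=0$ and $q=2$. Approximating indicators in (A5) gives (C4) with $\ell_n=O(1/n)$. Unlike (A5), condition (C4) allows non-uniform design densities.

Example 1 (Bounded scores). For quantile and Huber losses, (C2) holds for every $q$. For the $\alpha$-quantile loss, (C3) holds if $\Pr(\epsilon_i\le0)=\alpha$ and the errors have densities uniformly bounded below near zero.

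Example 2 (Power and expectile losses). The loss $|x|^{1+a}$, $0<a\le1$, satisfies (C1) with exponent $a$, and (C2) is a bound on $\E|\epsilon_i|^{aq}$. Expectile losses have $a=1$.

Example 3 (Linear-exponential loss). The loss $e^x-x-1$ violates (A2). It satisfies (C1)--(C3) with $a=0$ if $\E e^{\epsilon_i}=1$ and $\E e^{q\epsilon_i}$ is bounded.

To state the main result, define
\begin{equation}\label{eq:p}
p=\frac{4m+1-a}{1+(2m-1)a},\qquad \chi=\frac{n^{1/q}}{N},\qquad \Lambda_n=\{\lambda:2m\ell_n\le h\le1\}.
\end{equation}
The exponent $p$ decreases from $4m+1$ at $a=0$ to $2$ at $a=1$. Minimizers of \eqref{eq:obj} exist for all $\lambda\in\Lambda_n$; see the appendix.

\begin{theorem}\label{thm:main}
Assume (C1)--(C4). For all $L,\varepsilon>0$ there is a finite $K$ such that, for all large $n$, with probability at least $1-\varepsilon$,
\begin{equation}\label{eq:main}
\|\widehat f_\lambda-f_o\|_{m,\lambda}^2\le K\left\{\lambda+\frac1{nh}+h(\chi^2+\chi^p)\right\}
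\end{equation}
simultaneously for all $\lambda\in\Lambda_n$, all $f_o$ with $\|f_o^{(m)}\|_2\le L$ and all minimizers $\widehat f_\lambda$.
\end{theorem}

In particular, \eqref{eq:main} holds for any data-driven choice of $\lambda$ in $\Lambda_n$. Informally, the third term is the cost of the largest score, which may be nearly as large as $n^{1/q}=N\chi$. If $\chi>1$, that observation lifts the fit to a height $G$ over $r$ bandwidths. Its pull is balanced by the neighbouring observations and by the penalty when $\chi\asymp rG^a\asymp Gr^{1-2m}$. The resulting squared error is $hrG^2\asymp h\chi^p$.

\begin{cor}\label{cor:LS}
Assume (C1)--(C4). If $q\ge p$, then \eqref{eq:LS} holds uniformly over $\Lambda_n$. If $2\le q<p$, then for each $c>0$ it holds uniformly over those $\lambda\in\Lambda_n$ for which
\begin{equation*}
nh\ge cn^{\kappa},\qquad\kappa=\frac{p-q}{q(p-2)}.
\end{equation*}
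\end{cor}

For $q=2$ we have $\kappa=1/2$. Hence Theorem 2 of \citet{K20} remains true with \eqref{eq:old} replaced by $\liminf n\lambda^{1/m}>0$. The next corollary treats derivatives and includes scores of infinite variance.

\begin{cor}\label{cor:der}
Assume (C1)--(C4) and put $s=\min(q,2)$. If $\lambda\in\Lambda_n$ and $h\asymp n^{-2(1-1/s)/(2m+1)}$, then
\begin{equation*}
\|\widehat f_\lambda^{(j)}-f_o^{(j)}\|_2^2=O_P\left(n^{-4(m-j)(1-1/s)/(2m+1)}\right),\quad(j=0,\ldots,m).
\end{equation*}
\end{cor}

The first two terms of \eqref{eq:main} are the familiar bias and variance. We now show that the third cannot be reduced, for any $a$, any $q$ and any sequence of smoothing parameters in the least-squares range.

\begin{theorem}\label{thm:lower}
Fix $a\in[0,1]$, $q>1$, $f_o\in\Sob$, a design satisfying (C4) with $\ell_n=O(1/n)$, and a sequence $\lambda$ satisfying the least-squares conditions.
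\begin{itemize}
\item[(i)] For every positive sequence $\varepsilon_n\to0$ there are an even, continuously differentiable loss and a symmetric distribution of i.i.d.\ errors, neither depending on $n$, such that (C1)--(C3) hold and
$$\|\widehat f_\lambda-f_o\|_{m,\lambda}^2\ne O_P\left(\varepsilon_nh(\chi^2+\chi^p)\right)$$
for every choice of minimizers. If $q\ge2$, then (A1)--(A4) hold as well.
\item[(ii)] If $2\le q<p$ and $\liminf nh/n^\kappa=0$, there are such a loss and distribution for which
$$\|\widehat f_\lambda-f_o\|_2^2\ne O_P\left(\lambda+(nh)^{-1}\right).$$
\end{itemize}
\end{theorem}

The condition in Corollary~\ref{cor:LS} is therefore necessary over the class considered, even if only the $\mathcal L^2$ error is of interest. Theorem~\ref{thm:lower} is a worst-case statement. For power losses, $p$ is also the exact threshold for each individual error distribution.

\begin{theorem}\label{thm:dich}
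Let $\rho(x)=|x|^{1+a}/(1+a)$ with $0<a<1$, let the errors be i.i.d.\ with a fixed distribution, and assume (C2)--(C4) with $\ell_n=O(1/n)$. If $\E|\epsilon_1|^{ap}<\infty$, then \eqref{eq:LS} holds for every sequence $\lambda$ satisfying the least-squares conditions. If $\E|\epsilon_1|^{ap}=\infty$, there is such a sequence for which $\|\widehat f_\lambda-f_o\|_{m,\lambda}$ is not even bounded in probability.
\end{theorem}

For example, take cubic splines and the loss $|x|^{3/2}$. The score has finite variance when $\E|\epsilon_1|<\infty$, but the full least-squares range is available exactly when $\E|\epsilon_1|^{17/10}<\infty$.

We finally consider standardized losses $\rho_\sigma(x)=\rho(x/\sigma)$ and random designs.

\begin{theorem}\label{thm:ext}
(i) Assume (C1) and (C4). Suppose that $\rho_\sigma$ satisfies (C2) and (C3), with common constants, for all $\sigma\in[\sigma_1,\sigma_2]\subset(0,\infty)$. Then Theorem~\ref{thm:main} holds simultaneously for all these losses.

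(ii) Theorem~\ref{thm:main} and part (i) hold with $\ell_n=C\log n/n$, for a suitable $C$, if the design points are i.i.d., independent of the errors, and have a density bounded away from zero and infinity on $[0,1]$.
\end{theorem}

Under the conditions of part (i), an auxiliary scale estimate need not converge. It only has to lie in $[\sigma_1,\sigma_2]$ with probability tending to one. Theorem 3 of \citet{K20} uses a Lipschitz score and a scale estimate converging at the rate $n^{-m/(2m+1)}$.

\section{Concluding remarks}

Whether an M-type spline inherits the least-squares theory depends jointly on the tails and the growth of its score. A bounded score prevents any single observation from pulling hard on the fit, and a linearly growing score allows the neighbouring observations to pull back. Between these cases, a score with fewer than $p$ moments can make an undersmoothed estimator diverge.

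We have not studied the reduced bias available under natural boundary conditions, nor which values of $\lambda$ particular selection rules produce. Dependent errors are another natural direction. Proposition~\ref{prop} below makes no use of independence, so only the partial sum bounds of Lemma~\ref{lem:VW} would need replacing.

\section*{Appendix: Proofs}

The letters $c,C$ denote positive constants that may change between occurrences. They may depend on $m$, $L$ and the constants implicit in (C1)--(C4), but not on $n$, $\lambda$ or the data. We write $s=\min(q,2)$. The probability space is taken to be complete, so that the suprema of Borel functions below are measurable.

\subsection*{Preliminaries}

Let $\omega(z)=\min(z,z^a)$ for $z\ge0$, and let $\Omega(z)=|z|\omega(|z|)$. Put
$$Z_i=\max\{|\psi(\epsilon_i-\delta)|,|\psi(\epsilon_i+\delta)|\}.$$
Then $\E Z_i^q\le2\tau^q$ and, by monotonicity, $|\psi(\epsilon_i-u)|\le Z_i$ for $|u|\le\delta$. Let $\bar u$ be the point of $[-\delta,\delta]$ nearest to $u$. For a constant $U\in(0,\infty]$ define
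\begin{equation*}
\phi_i(u)=\begin{cases}\psi(\epsilon_i-\bar u),&|u|\le U,\\ 2\sign(u)Z_i,&|u|>U,\end{cases}
\qquad\eta_i(u)=\phi_i(u)-\E\phi_i(u).
\end{equation*}

\begin{lemma}\label{lem:minor}
There are $U$ and $c_0>0$ such that, for all $i$ and all real $z$,
$$d_i(z):=\rho(\epsilon_i-z)-\rho(\epsilon_i)\ge c_0\Omega(z)-\int_0^z\eta_i(u)du.$$
\end{lemma}

\begin{proof}
We treat $z>0$, the other case being symmetric. We have $d_i(z)=-\int_0^z\psi(\epsilon_i-u)du$, and $\int_0^z\omega\ge\Omega(z)/2$ by concavity. It thus suffices to show that
\begin{equation}\label{eq:minor}
-\psi(\epsilon_i-u)\ge c\,\omega(u)-\eta_i(u),\quad(u>0).
\end{equation}
For $u\le U$, monotonicity and (C3) give $-\psi(\epsilon_i-u)\ge-\psi(\epsilon_i-\bar u)\ge\xi\bar u-\eta_i(u)$. If $a=0$ we take $U=\infty$ and are done. If $a>0$, this proves \eqref{eq:minor} on $(0,U]$ for any finite $U$.

By (C1) there are $b,x_0>0$ with $\sign(x)\psi(x)\ge b|x|^a$ for $|x|\ge x_0$. For $u\ge2x_0$,
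$$-\psi(\epsilon_i-u)\ge b(u/2)^a-2Z_i .$$
This is immediate if $\epsilon_i\le u/2$. Otherwise it follows from $Z_i\ge\psi(\epsilon_i)\ge b(u/2)^a$ and $-\psi(\epsilon_i-u)\ge-Z_i$. Choosing $U\ge2x_0$ with $b(U/2)^a\ge8\tau\ge4\E Z_i$ gives \eqref{eq:minor} for $u>U$.
\end{proof}

A \emph{block} is a non-empty set of consecutive indices. For a block $I$, whose cardinality we denote by $\#I$, put
$$S(I)=\sup_u\Big|\sum_{i\in I}\eta_i(u)\Big|,\qquad M(I)=\max\{S(I'):I'\subset I\text{ a block}\}.$$
We identify an interval with the block of its design points, and set $M=0$ if it has none. Note that $M$ is monotone and is subadditive over adjacent intervals. Let $\mathcal D_j$ be the partition of $[0,1]$ into $2^j$ equal intervals. For a constant $C_*$, define
$$V=\max_{j\ge0:\,2^{-j}\ge\ell_n}\ \sum_{Q\in\mathcal D_j}M(Q)^2,\qquad W=\max\sum_lS(I_l)^p .$$
The second maximum is over all families of disjoint blocks with $\#I_l\le C_*S(I_l)$ for each $l$. Neither $V$ nor $W$ depends on $\lambda$ or $f_o$.

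In the analytic arguments we use the variable $x=t/h$, which ranges over $J=[0,H]$ with $H=1/h$. Functions keep their names, and derivatives and lengths refer to $x$. Put
$$x_i=t_i/h,\qquad\mu=\frac1N\sum_i\delta_{x_i},\qquad g=\widehat f_\lambda-f_o,$$
$$\|g\|_B^2=\int_B(g^2+|g^{(m)}|^2)dx,\qquad\beta(B)=\int_B|f_o^{(m)}|^2dx.$$
Then $g$ minimizes $N^{-1}\sum_i\rho(\epsilon_i-g(x_i))+\int_J|g^{(m)}+f_o^{(m)}|^2$, and
\begin{equation}\label{eq:scale}
\|\widehat f_\lambda-f_o\|^2_{m,\lambda}=h\|g\|_J^2,\qquad \beta(J)\le h^{2m-1}L^2 .
\end{equation}
For $\lambda\in\Lambda_n$, condition (C4) gives $|I|/D\le\mu(I)\le D|I|$ for all intervals $I\subset J$ with $|I|\ge1/(2m)$.

Let $I$ have length $r$, and let $z_1,\ldots,z_m\in I$ be at least $r/(2m)$ apart. Taylor's formula, with Lagrange interpolation applied to the Taylor polynomial, yields
\begin{equation}\label{eq:interp}
\max_{j<m}\ r^j\sup_I|g^{(j)}|\le C\Big\{\max_k|g(z_k)|+r^{m-1/2}\Big(\int_I|g^{(m)}|^2\Big)^{1/2}\Big\}.
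\end{equation}
For intervals $Q$ with $1\le|Q|\le2$ we also have the Sobolev inequality
\begin{equation}\label{eq:sob}
\sup_Qg^2+\sum_{j=0}^m\int_Q|g^{(j)}|^2\le C\|g\|_Q^2 .
\end{equation}
It implies $\sup_Bg^2+\int_Bg^2d\mu\le C\|g\|_B^2$ for every interval $B\subset J$ with $|B|\ge1$. These inequalities hold for all Sobolev functions $g$. Since $\rho(x)\to\infty$ as $|x|\to\infty$, \eqref{eq:interp} shows that the continuous convex functional \eqref{eq:obj} is coercive. It therefore has a minimizer.

\subsection*{A deterministic inequality}

\begin{prop}\label{prop}
Let $\lambda\in\Lambda_n$ and let $f_o$ be as in Theorem~\ref{thm:main}. Every minimizer satisfies
\begin{equation}\label{eq:global}
\|g\|_J^2\le2\int_Jg^2+2\beta(J)+CV/N^2 .
\end{equation}
Moreover, there are constants $c_*,C_*>0$ such that, if $M([0,1])\le c_*n$, then
\begin{equation}\label{eq:det}
\|g\|_J^2\le C\{\beta(J)+V/N^2+W/N^p\}.
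\end{equation}
\end{prop}

The proof borrows two standard devices from elliptic regularity theory: a Caccioppoli-type energy inequality, and the selection of doubling points, for which see \citet{PQS}. We apply them on intervals whose length depends on the local size of the error.

\begin{proof}
\emph{Step 1: a weighted energy inequality.} Let $B\subset J$ be an interval. Let $w:J\to[0,1]$ be smooth, vanish outside $B$, and have intervals as its level sets $\{w>y\}$. For $0<\theta\le1$, convexity gives
$$\rho\big(\epsilon_i-(1-\theta w(x_i))g(x_i)\big)\le\rho(\epsilon_i-g(x_i))-\theta w(x_i)d_i(g(x_i)).$$
Compare $g$ with $(1-\theta w)g$ in the objective, divide by $\theta$ and let $\theta\downarrow0$. With Lemma~\ref{lem:minor}, this gives
$$c_0\int w\Omega(g)d\mu+2\int(g+f_o)^{(m)}(wg)^{(m)}\le\frac1N\sum_iw(x_i)\int_0^{g(x_i)}\eta_i(u)du .$$
If an interval $I\subset B$ has the block $\{k,\ldots,l\}$, summation by parts shows that
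$$\sum_{i=k}^l\int_0^{g(x_i)}\eta_i=\int_0^{g(x_k)}\sum_{i=k}^l\eta_i+\sum_{j=k+1}^l\int_{g(x_{j-1})}^{g(x_j)}\sum_{i=j}^l\eta_i\le M(B)\Big(\sup_B|g|+\int_I|g'|\Big).$$
Apply this to $I=\{w>y\}$ and integrate over $y\in(0,1)$. With $\Delta(B)=M(B)/N$ we obtain
\begin{equation}\label{eq:energy}
c_0\int w\Omega(g)d\mu+2\int(g+f_o)^{(m)}(wg)^{(m)}\le\Delta(B)\Big(\sup_B|g|+\int w|g'|\Big).
\end{equation}

Choose $j$ with $h\le2^{-j}<2h$, and call the rescaled members of $\mathcal D_j$ \emph{cells}. Their length lies in $[1,2)$. Take $w=1$ and sum by parts in each cell separately. By \eqref{eq:sob} and the Schwarz inequality,
$$\int_J|g^{(m)}|^2-\beta(J)\le2\int_J(g+f_o)^{(m)}g^{(m)}\le C\sum_Q\Delta(Q)\|g\|_Q\le CV^{1/2}N^{-1}\|g\|_J .$$
Adding $\int_Jg^2$ and using Young's inequality proves \eqref{eq:global}. It remains to bound $\int_Jg^2$.

\emph{Step 2: peaks.} For $z\ge0$ let $r(z)=\min\{H,\max(1,z)^{(1-a)/2m}\}$. This function is nondecreasing, with $1\le r(z)\le H$ and $r(2z)\le2r(z)$. Also
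\begin{equation}\label{eq:r}
z\ge r(z)^{2m}\omega(z),\quad\text{with equality if }r(z)<H.
\end{equation}
For $j<m$, the map $z\mapsto zr(z)^{-j}$ is an increasing homeomorphism of $[0,\infty)$. Hence
$$G(x)=\min\{z\ge0:|g^{(j)}(x)|\le zr(z)^{-j}\text{ for }j=0,\ldots,m-1\}$$
is continuous on $J$, and $G\ge|g|$. Let $A\ge2$ be a constant to be fixed in Step 3. Put $R(y)=Ar(G(y))$ and $B_y=[y-R(y),y+R(y)]\cap J$, so that $|B_y|\ge1$. Call $y$ a \emph{peak} if $G(y)>0$ and $G\le2G(y)$ on $B_y$.

Select peaks $y_1,y_2,\ldots$ successively. At each stage, consider the peaks whose intervals are disjoint from those already selected, and take one at which $G$ exceeds half its supremum over these peaks. The process stops after finitely many stages. Write $G_l=G(y_l)$, $r_l=r(G_l)$, $R_l=Ar_l$ and $B_l=B_{y_l}$. For every peak $y$ there is an $l$ with $B_y\cap B_l\ne\emptyset$ and $G(y)\le2G_l$, and hence $R(y)\le2R_l$.

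Now take any $x$ with $G(x)>0$. If $x$ is not a peak, move to a point of $B_x$ where $G$ is more than twice as large, and repeat. Since $G$ is bounded, we reach a peak $y$ after some number $k\ge0$ of moves. Then $G(x)\le2^{-k}G(y)$ and $|x-y|\le kR(y)$. For the corresponding $l$ we get $G(x)\le2^{1-k}G_l$ and $|x-y_l|\le(2k+3)R_l$. Therefore $g(x)^2\le32\sum_lG_l^2\,2^{-|x-y_l|/R_l}$ for all $x\in J$, and
\begin{equation}\label{eq:cover}
\int_Jg^2\le CA\sum_lr_lG_l^2 .
\end{equation}

\emph{Step 3: each peak is caused by bias or by noise.} Fix a peak $y$ and abbreviate $G=G(y)$, $r=r(G)$, $B=B_y$ and $\Pi=r\Omega(G)$. We claim that, if $A$ is a large enough constant, then for some constant $C_1$
\begin{equation}\label{eq:alt}
\Pi\le C_1\beta(B)\qquad\text{or}\qquad r\omega(G)\le C_1\Delta(B).
\end{equation}
Until $A$ is fixed, only constants written $C_A$ depend on it. Because $y$ is a peak,
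\begin{equation}\label{eq:jet}
\sup_B|g^{(j)}|\le2Gr^{-j},\quad(j<m).
\end{equation}
Fix a smooth even function $\zeta$ that is nonincreasing on $[0,\infty)$, equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Take $w(x)=\zeta((x-y)/(Ar))^{2m}$ and put $\mathcal E=\int w|g^{(m)}|^2$.

We have $|w^{(k)}|\le C(Ar)^{-k}w^{1/2}$ for $1\le k\le m$. By Leibniz's rule and \eqref{eq:jet},
$$(wg)^{(m)}=wg^{(m)}+w^{1/2}e,\qquad|e|\le CA^{-1}Gr^{-m}1_B .$$
If $r<H$, then \eqref{eq:r} gives $\int e^2\le CA^{-1}G^2r^{1-2m}=C\Pi/A$. If $r=H$, then $w=1$ on $J$ and $e=0$. In both cases Young's inequality gives
$$2\int(g+f_o)^{(m)}(wg)^{(m)}\ge\mathcal E-3\beta(B)-3\int e^2\ge\mathcal E-3\beta(B)-C\Pi/A .$$
Furthermore, $\int w|g'|\le4AG$ if $m\ge2$, by \eqref{eq:jet}, and $\int w|g'|\le(2Ar\mathcal E)^{1/2}$ if $m=1$. The right side of \eqref{eq:energy} is thus at most $C_A\Delta(B)(G+r^{m-1/2}\mathcal E^{1/2})$. Another use of Young's inequality yields
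\begin{equation}\label{eq:up}
c_0\int w\Omega(g)d\mu+\mathcal E/2\le3\beta(B)+C\Pi/A+C_A\{G\Delta(B)+r^{2m-1}\Delta(B)^2\}.
\end{equation}

To bound the left side from below, choose an interval $I\subset J$ of length $r$ containing $y$. Then $w=1$ on $I$. Divide $I$ into $2m$ equal parts, each of which has $\mu$-measure at least $r/(2mD)$. In every second part choose a design point $z_k$ that minimizes $|g|$ among the design points of that part. By the definition of $G$, we have $r^j|g^{(j)}(y)|=G$ for some $j<m$. Hence \eqref{eq:interp} gives
$$G\le C\{\max_k|g(z_k)|+r^{m-1/2}\mathcal E^{1/2}\}.$$
If the second term is the larger, then $\mathcal E\ge cG^2r^{1-2m}\ge c\Pi$ by \eqref{eq:r}. Otherwise $|g|\ge cG$ at all design points of one part, so that $\int w\Omega(g)d\mu\ge c\Pi$. The left side of \eqref{eq:up} is therefore at least $c\Pi$, with $c$ independent of $A$. Fix $A$ large enough to absorb $C\Pi/A$. Then
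$$\Pi\le C\{\beta(B)+G\Delta(B)+r^{2m-1}\Delta(B)^2\}.$$
Since $\Pi=Gr\omega(G)\ge r^{2m-1}(r\omega(G))^2$ by \eqref{eq:r}, the alternative \eqref{eq:alt} follows.

\emph{Step 4: summation.} Put $c_*=1/(2C_1)$. We split the selected peaks into three groups.

Suppose that the first inequality of \eqref{eq:alt} holds at $y_l$. Then $\Omega(G_l)\le C_1L^2$ by \eqref{eq:scale}, so $G_l\le C$ and $G_l^2\le C\Omega(G_l)$. Thus $r_lG_l^2\le C\beta(B_l)$. These peaks contribute at most $C\beta(J)$ to \eqref{eq:cover}.

Suppose that the second inequality holds and $G_l\le1$. Then $r_l=1$ and $r_lG_l^2\le C_1^2\Delta(B_l)^2$. Such a $B_l$ meets at most $2A+2$ cells, and each cell meets at most four of the disjoint intervals $B_l$. By subadditivity, these peaks contribute at most $CV/N^2$.

Suppose finally that the second inequality holds and $G_l>1$. Then
$$r_l\le r_lG_l^a\le C_1\Delta(B_l)\le C_1c_*n/N=H/2 .$$
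Hence $r_l=G_l^{(1-a)/2m}$, and the definition of $p$ gives
$$r_lG_l^2=(r_lG_l^a)^p\le C_1^pM(B_l)^p/N^p .$$
Choose a block $I_l\subset B_l$ with $S(I_l)=M(B_l)$. It satisfies $\#I_l\le2ADNr_l\le C_*S(I_l)$ with $C_*=2ADC_1$. These blocks are disjoint, so the third group contributes at most $CW/N^p$. Combining the three bounds with \eqref{eq:global} proves \eqref{eq:det}.
\end{proof}

\subsection*{Bounds for the partial sums}

For $b\in(0,\infty]$, define $M^b$ in the same way as $M$, but starting from $\phi_i1\{Z_i\le b\}$ in place of $\phi_i$. The next lemma is a routine application of symmetrization and chaining.

\begin{lemma}\label{lem:max}
For $v\ge1$ and every block $I$,
$$\E M^b(I)^v\le C_v\,\E\Big(\sum_{i\in I}Z_i^21\{Z_i\le b\}\Big)^{v/2}.$$
In particular, $\E M(I)^s\le C\#I$.
\end{lemma}

\begin{proof}
Let $I'=\{i\in I:Z_i\le b\}$ and $T^2=\sum_{I'}Z_i^2$. Each block sum is a difference of two initial sums. By symmetrization, it therefore suffices to bound by $C_vT^v$ the $v$th moment of
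$$\sup_{u,k}\Big|\sum_{i\in I',\,i\le k}\varsigma_i\phi_i(u)\Big|,$$
where the errors are held fixed and the $\varsigma_i$ are independent random signs.

We use three facts from \citet[Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7, Section 2.2]{VW}. First, a monotone function composed with a finite-dimensional space of functions gives a VC-subgraph class. Second, such a class with envelope $F$ can be covered by $C\varepsilon^{-C}$ balls of $\mathcal L^2(Q)$-radius $\varepsilon\|F\|_{Q,2}$, uniformly in the probability measure $Q$ and in $0<\varepsilon<1$. Third, the $\mathcal L^v$ norm of the supremum of the absolute value of a Rademacher process, indexed by a set containing zero, is at most $C_v$ times its entropy integral.

The first two facts apply to the functions $\psi(\cdot-u)$, $|u|\le\delta$. The range $|u|>U$ adds only two vectors. Thus the vectors $(\phi_i(u))_{i\in I'}$ are covered by $C\varepsilon^{-C}$ Euclidean balls of radius $\varepsilon T$. Grouping the values of $k$ by the integer part of $(\varepsilon T)^{-2}\sum_{i\in I',i\le k}Z_i^2$ gives a bound of the same form for the vectors $(\phi_i(u)1\{i\le k\})_{i\in I'}$. Their entropy integral is at most $CT$, which proves the first claim. The second follows from $(\sum Z_i^2)^{s/2}\le\sum Z_i^s$.
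\end{proof}

\begin{lemma}\label{lem:VW}
For every fixed $C_*$,
$$M([0,1])=O_P(n^{1/s}),\qquad V=O_P(n^{2/s}),\qquad W=O_P(n+n^{p/q}).$$
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:max}. We shall also use that, for $v>0$,
\begin{equation}\label{eq:sums}
\sum_iZ_i^v=O_P(n+n^{v/q}).
\end{equation}
For $v\le q$ this is Markov's inequality. For $v>q$ it follows from $\sum Z_i^v\le(\sum Z_i^q)^{v/q}$.

\emph{The bound on $V$.} Consider levels $j$ with $2^{-j}\ge\ell_n$, and put $b_j=n^{1/s}2^{-j/8}$. Each $Q\in\mathcal D_j$ contains at most $Dn2^{-j}$ points, and $\E Z_i1\{Z_i>b_j\}\le Cb_j^{1-s}$. Hence
\begin{equation}\label{eq:split}
M(Q)\le M^{b_j}(Q)+2\sum_{i\in Q}Z_i1\{Z_i>b_j\}+Cn2^{-j}b_j^{1-s}.
\end{equation}
The squares of the last term sum over $Q$ to at most $Cn^{2/s}$.

The probability that some $Q\in\mathcal D_j$ contains two indices with $Z_i>b_j$ is at most $C2^j(n2^{-j}b_j^{-s})^2\le C2^{-j/2}$. Outside this event, the squares of the middle term of \eqref{eq:split} sum to at most $4\sum_iZ_i^2$.

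The variables $M^{b_j}(Q)^2$, $Q\in\mathcal D_j$, are independent. By Lemma~\ref{lem:max}, their sum has mean at most $Cnb_j^{2-s}\le Cn^{2/s}$ and variance at most
$$\sum_Q\E M^{b_j}(Q)^4\le C\{2^j(n2^{-j}b_j^{2-s})^2+nb_j^{4-s}\}\le Cn^{4/s}2^{-j/4}.$$
Apply Chebyshev's inequality and sum over $j>j_0$. With probability at least $1-C2^{-j_0/4}$,
$$\sum_{Q\in\mathcal D_j}M(Q)^2\le C\Big(n^{2/s}+\sum_iZ_i^2\Big)\quad\text{at all levels }j>j_0 .$$
The right side is $O_P(n^{2/s})$ by \eqref{eq:sums}. For $j\le j_0$ the sum is at most $2^{j_0}M([0,1])^2=O_P(n^{2/s})$. Since $j_0$ is arbitrary, $V=O_P(n^{2/s})$.

\emph{The bound on $W$.} We use the stopping-time idea of \citet{HJ}. Fix an integer $k$ with $k(s-1)>p$. To each block $I$ of an admissible family assign the number $y\in2^{\mathbb Z}$ with $y\le S(I)<2y$. Then $1\le\#I\le2C_*y$.

If $I$ contains an index $i$ with $S(\{i\})>y/(2k)$, then $S(I)\le4kS(\{i\})\le C(Z_i+1)$. By disjointness, such blocks contribute at most $C\sum_i(Z_i+1)^p=O_P(n+n^{p/q})$.

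For the other blocks, let $F_{i,y}$ be the following event. Starting at $i$, scan the first $\lfloor2C_*y\rfloor$ indices, stopping at $n$ if necessary. Close the current block, and begin a new one, as soon as its value of $S$ reaches $y/(2k)$. The event is that at least $k$ blocks are closed. The closing indices are stopping times, so independence, Lemma~\ref{lem:max} and Markov's inequality give
$$\Pr(F_{i,y})\le(Cy^{1-s})^k .$$
Suppose that $I$ starts at $i$ and all its singletons have $S\le y/(2k)$. Then every block closed within $I$ has $S<y/k$. If fewer than $k$ were closed, the triangle inequality would give $S(I)<y$. Hence $F_{i,y}$ occurs. Whatever the family, these blocks contribute at most $\sum_{i}\sum_y(2y)^p1_{F_{i,y}}$, where $y$ runs over the powers of two with $y\ge1/(2C_*)$. The mean of this sum is at most $Cn\sum_yy^{p-k(s-1)}\le Cn$.
\end{proof}

\subsection*{Proofs of the upper bounds}

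\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $s>1$, Lemma~\ref{lem:VW} shows that $M([0,1])\le c_*n$ with probability tending to one. Combine Proposition~\ref{prop}, Lemma~\ref{lem:VW} and \eqref{eq:scale}. On an event of probability at least $1-\varepsilon$ that does not depend on $\lambda$ or $f_o$,
$$\|\widehat f_\lambda-f_o\|_{m,\lambda}^2\le K\{\lambda+hn^{2/s}N^{-2}+N^{1-p}+h\chi^p\}.$$
The second term equals $1/N$ if $q\ge2$ and $h\chi^2$ if $q<2$. The third is at most $1/N$, because $N\ge1$ and $p\ge2$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:LS} and~\ref{cor:der}]
If $q\ge2$, then $h\chi^2\le1/N$. Moreover, $Nh\chi^p=n^{p/q-1}N^{2-p}$. This is at most one if $q\ge p$, and equals $(n^\kappa/N)^{p-2}$ if $2\le q<p$. Corollary~\ref{cor:LS} follows.

In Corollary~\ref{cor:der}, $\chi\le n^{1/s}/N\asymp h^{m-1/2}$ and $1/N\le hn^{2/s}/N^2\asymp\lambda$. The right side of \eqref{eq:main} is therefore $O(\lambda)$. Summing \eqref{eq:sob} over the cells and returning to the variable $t$ gives $h^{2j}\|\widehat f_\lambda^{(j)}-f_o^{(j)}\|_2^2\le C\|\widehat f_\lambda-f_o\|_{m,\lambda}^2$, which completes the proof.
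\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
(i) The scores are $\psi_\sigma=\sigma^{-1}\psi(\cdot/\sigma)$. Redefine $Z_i$ as $\sigma_1^{-1}$ times the largest of the four numbers $|\psi((\epsilon_i\pm\delta)/\sigma_k)|$, $k=1,2$. This variable has a bounded $q$th moment. By monotonicity, it dominates $|\psi_\sigma(\epsilon_i-u)|$ for $|u|\le\delta$ and $\sigma\in[\sigma_1,\sigma_2]$. Lemma~\ref{lem:minor} then holds with constants free of $\sigma$. Let the supremum defining $S$ run over $\sigma$ as well as $u$. The functions $\psi((\cdot-u)/\sigma)$ form a VC-subgraph class, and multiplication by the bounded scalar $\sigma^{-1}$ preserves polynomial covering numbers. Hence Lemma~\ref{lem:max} remains valid. The proofs of Proposition~\ref{prop} and Lemma~\ref{lem:VW} are unchanged.

(ii) Partition $[0,1]$ into equal intervals of length between $\ell_n/8$ and $\ell_n/4$. If $C$ is large, Chernoff's bound shows that, with probability tending to one, all their counts lie within a factor two of their means. This implies (C4) with a fixed $D$. The preceding bounds are uniform over such designs, so we may condition on the design.
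\end{proof}

\subsection*{Proofs of the lower bounds}

For $a<1$ put $\gamma=(1-a)/\{1+(2m-1)a\}\in(0,1]$. Direct calculation gives
\begin{equation}\label{eq:exps}
p/2-\gamma(2m-1/2)=1,\qquad\gamma(1-a/2)+ap/2=1 .
\end{equation}
In particular $ap/2\le1$. Write $z_i=|\psi(\epsilon_i)|/N$. The next lemma gives the cost of one isolated large score.

\begin{lemma}\label{lem:out}
Let $a<1$, $\lambda\in\Lambda_n$ and $\beta(J)\le1$. Let $\psi$ be odd, continuous, strictly increasing, and concave on $[0,\infty)$. There is $\theta_0\in(0,1)$, depending only on $m$, $a$ and $D$, with the following property. Let $1\le b\le N$ and $0<\theta\le\theta_0b^{-2}$, and put $R=\theta z_j^\gamma$ and $B=[x_j-R,x_j+R]$. Suppose that $R\ge1$, $B\subset J$,
$$\psi(u)\le bu^a\ \text{ for }0<u\le z_j^{p/2},\qquad\text{and}\qquad\sum_{i\ne j,\ x_i\in B}z_i\le z_j/4 .$$
Then every minimizer satisfies $\|g\|_B^2\ge\theta^{4m}z_j^p$.
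\end{lemma}

\begin{proof}
In this proof constants depend only on $m$, $a$ and $D$. Write $z=z_j$. Since $R\ge1$, we have $z\ge1$ and $\theta z\ge1$. Suppose that $\|g\|_B<\theta^{2m}z^{p/2}$. For small $\theta_0$, \eqref{eq:sob} then gives $\sup_B|g|\le z^{p/2}/2$. Also $\psi(z^{p/2})\le bz^{ap/2}\le Nz=\psi(|\epsilon_j|)$, so that $z^{p/2}\le|\epsilon_j|$. By concavity,
$$|\psi(\epsilon_j-g(x_j))|\ge\psi(|\epsilon_j|/2)\ge Nz/2 .$$
At the other design points of $B$, subadditivity gives $|\psi(\epsilon_i-g(x_i))|\le Nz_i+b|g(x_i)|^a$, with the convention $0^0=1$.

Take $v(x)=\zeta((x-x_j)/R)$. The first-order condition, after integration by parts, reads
$$\frac1N\sum_i\psi(\epsilon_i-g(x_i))v(x_i)=2(-1)^m\int gv^{(2m)}+2\int f_o^{(m)}v^{(m)}.$$
Isolate the $j$th term. The inequalities of Schwarz and H\"older, together with \eqref{eq:exps}, give
$$\frac z2-\frac z4\le C\{R^{1/2-2m}\|g\|_B+R^{1/2-m}+bR^{1-a/2}\|g\|_B^a\}\le C\{\theta^{1/2}+\theta+b\theta^{1/2}\}z .$$
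This is impossible if $\theta_0$ is small enough.
\end{proof}

Call an index $j$ \emph{central} if $t_j\in[1/4,3/4]$. For large $n$, the number $n'$ of central indices is at least $n/(2D)$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) For large $n$ we have $\lambda\in\Lambda_n$ and $\beta(J)\le1$. After passing to a subsequence, we are in one of two cases: either (I) $a=1$ or $\chi$ is bounded, or (II) $a<1$ and $\chi\to\infty$. Choose a further subsequence with $n_1\ge4$ and $n_{k+1}\ge2n_k$, so sparse that
$$\varepsilon_{n_k}\le k^{-8m-1}2^{-kp}$$
and the numbers $s_k=2^{-k}n_k^{1/q}$ exceed one and increase strictly. In case (II), put $\theta_k=\theta_0k^{-2}$ and require also that $N\ge k$ and $\theta_k(2^{-k}\chi)^\gamma\ge1$ at $n=n_k$.

We take $\rho(x)=\int_0^x\psi$, where $\psi$ is odd and is defined for $u\ge0$ as follows. In case (I), $\psi(u)=u$. In case (II) with $a>0$, $\psi(u)=u^a$. In case (II) with $a=0$, $\psi$ interpolates linearly between $\psi(0)=0$ and the values $\psi(n_k^p)=k$. In all cases $\psi$ is continuous, strictly increasing, unbounded, and concave on $[0,\infty)$, with $\psi(1)\le1$. It satisfies (C1).

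Give each of the points $\pm\psi^{-1}(s_k)$ probability $1/(2n_k)$, and divide the remaining mass equally between $\pm1$. Then $\E|\psi(\epsilon_1)|^q\le1+\sum_k2^{-kq}$. Concavity gives $|\psi(x+y)-\psi(x)|\le2\psi(|y|)$, whence (C2) and (A2). Since $|\epsilon_1|\ge1$ and $\psi$ is Lipschitz on $[1/2,\infty)$, (A3) holds. By symmetry,
$$\E\psi(\epsilon_1+t)=\tfrac12\E\{\psi(|\epsilon_1|+t)-\psi(|\epsilon_1|-t)\}.$$
By dominated convergence this has a positive derivative at zero. Thus (C3) holds, and so does (A4) if $q\ge2$. From now on $n=n_k$ with $k$ large.

In case (I) the estimator is linear. We have $g=g_0+\sum_i\epsilon_ig_i$ with non-random functions $g_i$, which for $i\ge1$ satisfy
$$\int g_iv\,d\mu+2\int g_i^{(m)}v^{(m)}=v(x_i)/N$$
for all Sobolev functions $v$. Taking $v=\zeta(\cdot-x_i)$ shows that $\|g_i\|_J\ge c/N$. With probability at least $1-e^{-1}$, some $|\epsilon_j|$ equals $s_k$. Condition on all the absolute values and on all signs except that of the first such $\epsilon_j$. By the triangle inequality, at least one of its two signs gives $\|g\|_J\ge s_k\|g_j\|_J$. So, with probability bounded away from zero,
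$$\|g\|_J^2\ge c4^{-k}\chi^2\ge c2^{-kp}(\chi^2+\chi^p).$$

In case (II), let $F_j$ be the event that $j$ is the only index with $\psi(\epsilon_j)=s_k$. These events are disjoint, and their union over central $j$ has probability at least $1/(8D)$. On $F_j$ we have $z_j=2^{-k}\chi$. We apply Lemma~\ref{lem:out} with $b=k$ and $\theta=\theta_k$. The bound on $\psi$ holds because $z_j^{p/2}\le n^p$. Also $1\le R\le\chi=n^{1/q-1}H\le H/4$, so $B\subset J$. Conditionally on $F_j$, the sum of the other $z_i$ over $B$ has mean at most $CR\le C\theta_kz_j$. It is therefore at most $z_j/4$ with conditional probability $1-O(\theta_k)$. So, with probability bounded away from zero,
$$\|g\|_J^2\ge\theta_k^{4m}2^{-kp}\chi^p\ge ck^{-8m}2^{-kp}(\chi^2+\chi^p).$$

In both cases $h\|g\|_J^2\ge ck\,\varepsilon_nh(\chi^2+\chi^p)$ with probability bounded away from zero. This proves (i). The construction can be carried out within any given subsequence.

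(ii) Pass to a subsequence on which $N/n^\kappa\to0$. There $Nh\chi^p=(n^\kappa/N)^{p-2}\to\infty$. Since $\kappa\le1/q\le1/2$, we also have $\chi\to\infty$ and $N\lambda\le N^3/n^2\to0$. Part (i) with $\varepsilon_n=(\lambda+1/N)/(h\chi^p)$ gives a model in which \eqref{eq:LS} fails. On the other hand, \eqref{eq:global} and Lemma~\ref{lem:VW} give
$$\|\widehat f_\lambda-f_o\|_{m,\lambda}^2\le2\|\widehat f_\lambda-f_o\|_2^2+O_P(\lambda+1/N).$$
The rate therefore fails for the $\mathcal L^2$ norm as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
If $\E|\epsilon_1|^{ap}<\infty$, then (C2) holds with $q=p$ and Corollary~\ref{cor:LS} applies. Suppose that $\E|\epsilon_1|^{ap}=\infty$. Let $\nu=\E|\psi(\epsilon_1)|$, which is finite by (C2), and fix $\theta=\min\{\theta_0,1/(256D\nu)\}$.

First hold $N=k$ fixed, with $k\ge2m\sup_nn\ell_n$, and let $n\to\infty$. Since $\E z_1^p=\infty$, there is a finite $T$ such that the variables
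$$X_j=z_j^p\,1\{\theta^{-1/\gamma}\le z_j\le T\}$$
have mean at least one. Put $R_j=\theta z_j^\gamma$. Call $j$ \emph{crowded} if the sum of the $z_i$ over $i\ne j$ with $|x_i-x_j|\le2R_j$ exceeds $z_j/4$. Given a value of $\epsilon_j$ with $X_j>0$, this sum has mean at most $4D\nu R_j\le4D\nu\theta z_j$. So $j$ is crowded with conditional probability at most $1/16$.

By Markov's inequality, the sum of the $X_j$ over central crowded indices exceeds $n'\E X_1/4$ with probability at most $1/4$. By the law of large numbers, the sum over all central indices exceeds $n'\E X_1/2$ with probability tending to one. Hence, for large $n$ and with probability at least $1/2$, the central uncrowded indices with $X_j>0$ satisfy $\sum z_j^p\ge n'/4$.

Among these indices keep one with the largest $z_j$, discard the others within distance $2R_j$ of it, and repeat with those remaining. The intervals $[x_j-R_j,x_j+R_j]$ of the kept indices are disjoint. They lie in $J$ for large $n$, because the $R_j$ are bounded. The indices discarded on account of $j$ have $\sum z_i^p\le(\sum z_i)^p\le z_j^p$, so the kept indices carry at least half of the total. Lemma~\ref{lem:out} with $b=1$ now gives
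$$\|\widehat f_\lambda-f_o\|_{m,\lambda}^2\ge h\theta^{4m}n'/8\ge\theta^{4m}k/(16D)$$
with probability at least $1/2$, for all $n\ge n_k$, say. We may take the $n_k$ strictly increasing, with $n_k\ge k^2$. Set $h=k/n$ for $n_k\le n<n_{k+1}$. Then $h\to0$ and $nh\to\infty$, while the last lower bound tends to infinity.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Cox(1983)]{Cox} Cox DD (1983) Asymptotics for M-type smoothing splines. Ann Statist 11:530--551.
\bibitem[Eggermont and LaRiccia(2009)]{EL} Eggermont PPB, LaRiccia VN (2009) Maximum Penalized Likelihood Estimation, Volume II: Regression. Springer.
\bibitem[Han and Wellner(2019)]{HW} Han Q, Wellner JA (2019) Convergence rates of least squares regression estimators with heavy-tailed errors. Ann Statist 47:2286--2319.
\bibitem[Hoffmann-J{\o}rgensen(1974)]{HJ} Hoffmann-J{\o}rgensen J (1974) Sums of independent Banach space valued random variables. Studia Math 52:159--186.
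\bibitem[Huang and Su(2021)]{HS} Huang JZ, Su Y (2021) Asymptotic properties of penalized spline estimators in concave extended linear models: rates of convergence. arXiv:2105.06367.
\bibitem[Huber(1979)]{Huber} Huber PJ (1979) Robust smoothing. In: Robustness in Statistics. Academic Press.
\bibitem[Kalogridis(2020)]{K20} Kalogridis I (2020) Asymptotics for M-type smoothing splines with non-smooth objective functions. arXiv:2002.04898.
\bibitem[Kalogridis(2022)]{K22} Kalogridis I (2022) Robust thin-plate splines for multivariate spatial smoothing. arXiv:2207.13931.
\bibitem[Kalogridis(2026)]{K26} Kalogridis I (2026) Generalized nonparametric regression in reproducing kernel Hilbert spaces: consistency and rates of convergence. arXiv:2606.22993.
\bibitem[Mollenhauer et~al.(2025)]{Mol} Mollenhauer M, M\"ucke N, Meunier D, Gretton A (2025) Regularized least squares learning with heavy-tailed noise is minimax optimal. arXiv:2505.14214.
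\bibitem[Oh et~al.(2007)]{Oh} Oh HS, Nychka DW, Lee TCM (2007) The role of pseudo data for robust smoothing with application to wavelet regression. Biometrika 94:893--904.
\bibitem[Pol\'a\v{c}ik et~al.(2007)]{PQS} Pol\'a\v{c}ik P, Quittner P, Souplet P (2007) Singularity and decay estimates in superlinear problems via Liouville-type theorems, I. Duke Math J 139:555--579.
\bibitem[van de Geer(2002)]{vdG} van de Geer S (2002) M-estimation using penalties or sieves. J Statist Plann Inference 108:55--69.
\bibitem[van der Vaart and Wellner(1996)]{VW} van der Vaart AW, Wellner JA (1996) Weak Convergence and Empirical Processes. Springer.
\end{thebibliography}

\end{document}
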